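\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}

\begin{document}

\title{The LQR Price of Hiding Input Matrices in Many-Channel Linear Systems with a Public State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents that steer one plant through separate channels can learn about each other's input matrices from their own inputs, however well their messages are protected. This paper determines the linear quadratic regulator (LQR) cost of limiting this leakage when there are many channels. The agents see the state and do not collude, and the leakage $\eps$ is a squared maximal correlation. The channels are independent, have compactly supported full-rank laws, and form $L$ identically distributed teams, each spanning a common input space. The least expected cost over all strategies is given by the standard Riccati equation, with the Gram matrix of the channels replaced by a sum of resolvent averages. The error is a factor $1+O(L^{-1/2})$ on this matrix, uniformly in the plant, the initial state and $\eps$. The lower bound covers nonlinear and randomized strategies with unlimited communication. It is attained by random static gains drawn once by a trusted authority. For finitely supported laws on a 2-connected network with private links, the agents can draw these gains themselves, using exponential communication. If no agent has a publicly known input direction, the effective Gram matrix has order $\min\{L,\eps L^2\}$.
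\end{abstract}

\begin{IEEEkeywords}
Cooperative control, Multi-channel system, Privacy, Performance limitation, Resolvent average
\end{IEEEkeywords}

\section{Introduction}
When several robots carry one object, each pushes in its own direction, and the others must cancel whatever part of that push is unwanted. Their forces therefore depend on its direction, and every robot knows its own force. This information does not travel over the communication network, so no protection of the network removes it. It can be hidden by additional forces that cancel one another, but these consume energy. The subject of this paper is how much performance must be given up.

\subsection{Related Works}
Distributed controllers for multi-channel systems were constructed in \cite{wfm}. Kim et al. \cite{kim} let the agents compute their own gains. Duan et al. \cite{duan} added a privacy requirement. Their agents fuse the Gram matrix $\sum_iB^i(B^i)^T$, solve a Riccati equation locally, and protect their messages by state decomposition \cite{wang}. That work treats privacy as non-uniqueness of the data consistent with the messages, and measures its cost in fusion steps. It studies the LQR benefit of additional channels separately.

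The performance lost to privacy has been quantified for differentially private mechanisms that perturb shared signals \cite{whmd,yazdani,chiu}. Ziemann and Sandberg \cite{ziemann} trade the cost of a single controller against the Fisher information available to an observer about a plant parameter. Jointly private allocation \cite{hsu} gives algorithms for a related static problem with approximately satisfied coupling constraints. Closest in viewpoint is the work of Yu et al. \cite{yu}, who bound the leakage of exact aggregation by that of an ideal trusted computation. In their setting the function to be computed is prescribed. In cooperative control the inputs may be chosen, and randomized, so as to leak less.

Two older notions are used below. Maximal correlation \cite{renyi} serves as a measure of estimation privacy in \cite{asoodeh}. The resolvent average of matrices was introduced by Bauschke et al. \cite{bmw}.

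\subsection{Motivations}
The results of \cite{duan} concern one mechanism and leave open what the best mechanism could do. To our knowledge, the optimal trade-off between LQR cost and leakage of the input matrices has not been determined. Two questions arise: 1) what is the least cost of any strategy at a given leakage; 2) how does this cost change as channels are added.

\subsection{Contributions}
Both questions are answered for $L$ teams of independent random channels (Assumptions \ref{as1} and \ref{as2}) and agents that do not collude.
\begin{enumerate}
\item If the state is public, no strategy with leakage $\eps$ does better than an LQR problem whose Gram matrix is $(1+O(L^{-1/2}))H$, for an explicit matrix $H$ ({\bf Theorem \ref{th1}}). Bounds without access to the state are given in two cases, one of which contains the transportation plant of \cite{duan} ({\bf Theorem \ref{th2}}).
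\item For large $L$, random static gains match Theorem \ref{th1} at every leakage level $\eps\in(0,1]$ ({\bf Theorem \ref{th3}}). They are drawn by a trusted authority, which can be removed for finitely supported laws on 2-connected networks with private links ({\bf Theorem \ref{th4}}).
\item When no input direction is public, $H$ grows quadratically in $L$ up to $L\approx1/\eps$ and linearly afterwards. When the ranges of all channels are public, privacy costs only a bounded factor for large $L$ ({\bf Corollary \ref{co2}}).
\end{enumerate}

\subsection{Organization and Notations}
Section \ref{s2} sets up the problem and Section \ref{s3} states the results. Section \ref{s4} evaluates them for cooperative transportation, and Section \ref{s5} concludes. Proofs are in the appendices.

{\it Notations}: $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|$ is the operator norm, and $\|x\|_p=(\E|x|^p)^{1/p}$. The symbols $\preceq$, $\dagger$ and $\vect$ denote the semidefinite order, the pseudoinverse and column stacking. For a sum $x=\sum_ix_i$, we write $x_{-j}=x-x_j$.

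\section{Preliminaries and Problem Formulation}\label{s2}
\subsection{System Model}
The plant has $N$ channels, each operated by one agent:
\begin{equation}\label{plant}
s_{k+1}=As_k+\sum_{i=1}^NB^iu_k^i,\qquad B^i=Db_i .
\end{equation}
The matrices $A\in\R^{n\times n}$ and $D\in\R^{n\times d}$ and the initial state $s_0$ are public. The matrix $b_i\in\R^{d\times r_i}$ is the secret of agent $i$. It is random with a public law, which describes what the other agents know in advance. Put $b=(b_1,\ldots,b_N)$ and
\[
G_i=b_ib_i^T,\qquad G=\sum_iG_i,\qquad f_k=\sum_ib_iu_k^i .
\]

\begin{assumption}\label{as1}
$D$ has full column rank and $(A,D)$ is stabilizable.
\end{assumption}

\begin{assumption}\label{as2}
The $b_i$ are independent. The agents form $L\ge2$ teams of $q$ members, so $N=qL$, and the members of every team have laws $\nu_1,\ldots,\nu_q$. The support of each law is a compact set of matrices of full column rank. For every choice from these supports, the columns of one team span $\R^d$.
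\end{assumption}

A single agent may thus be unable to stabilize the plant. After moving an invertible factor from the $b_i$ into $D$, we may assume that
\begin{equation}\label{norm}
\E G=LI_d .
\end{equation}
By compactness there is $\kappa\ge1$ such that $[1/\kappa,\kappa]$ contains the nonzero eigenvalues of each $G_i$ and all eigenvalues of the sum of the $G_i$ over a team. In particular, $(L/\kappa)I\preceq G\preceq\kappa LI$.

Throughout, $c$, $c_0$ and $L_0$ are positive constants that depend only on $\nu_1,\ldots,\nu_q$. They do not depend on $A$, $D$, $s_0$, $L$ or $\eps$. The value of $c$ may change from line to line.

A \emph{strategy} consists of random inputs $u_k^j$, defined on the same probability space as $b$, and of a $\sigma$-algebra $\mathcal I_j$ for each agent. This \emph{view} records everything that agent $j$ ever learns, including $b_j$ and all its inputs $u_k^j$. The strategy has a \emph{public state} if every view also contains all $s_k$. There is no restriction on how the inputs are computed. The public state idealizes the purpose of the estimator in \cite{duan}, which is to deliver $s_k$ to every agent.

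\begin{definition}\label{def}
Let $\eps\in(0,1]$. A strategy is \emph{$\eps$-private} if, for every agent $j$ and every square-integrable function $g$ of $b$,
\begin{equation}\label{priv}
\E\big(g-\E[g|\mathcal I_j]\big)^2\ge(1-\eps)\,\E\big(g-\E[g|b_j]\big)^2 .
\end{equation}
\end{definition}

In words, taking part removes at most a fraction $\eps$ of an agent's mean-square uncertainty about any feature of the channels. The least such $\eps$ is the squared maximal correlation between $b$ and the view, conditional on $b_j$. The value $\eps=1$ imposes nothing.

\subsection{Problem of Interest}
Let $u_k$ stack the inputs. The performance index is the expectation of the one in \cite{duan}:
\[
J=\E\sum_{k\ge0}\big(|s_k|^2+|u_k|^2\big).
\]
The problem is to find $J_\eps^*$, the infimum of $J$ over all $\eps$-private strategies with a public state.

The answer is stated through an ordinary LQR problem. For a $d\times d$ matrix $X\succ0$, let $\mathcal J(X)$ be the minimum of $\sum_k(|s_k|^2+f_k^TX^{-1}f_k)$ subject to $s_{k+1}=As_k+Df_k$. As is standard, $\mathcal J(X)=s_0^TPs_0$, where $P\succ0$ solves
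\begin{equation}\label{ric}
P=I+A^T(P^{-1}+DXD^T)^{-1}A .
\end{equation}
The minimum is attained by the stabilizing feedback $f_k=K_Xs_k$, where $K_X=-(X^{-1}+D^TPD)^{-1}D^TPA$. Without privacy, the least cost for given channels is $\mathcal J(G)$.

\begin{remark}
Definition \ref{def} is a quantitative counterpart of \cite[Definition 1]{duan} for the input matrices. The gain predesign of \cite{duan} gives the Gram matrix to every agent in the limit. Unless $G$ is deterministic, that limit is not $\eps$-private for any $\eps<1$, even if the fusion itself is perfectly secure.
\end{remark}

\section{Main Results}\label{s3}
\subsection{The Effective Gram Matrix}
Put $\gamma=L\eps$ and define
\begin{equation}\label{H}
H_i=\big(\E(G_i+\gamma I)^{-1}\big)^{-1}-\gamma I,\qquad H=\sum_{i=1}^NH_i .
\end{equation}
The matrix $H_i$ is the resolvent average of $G_i$. For positive definite matrices it moves from the harmonic mean to the arithmetic mean as $\gamma$ goes from $0$ to $\infty$ \cite{bmw}. Agent $i$ can compute, from its own data,
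\begin{equation}\label{Lam}
\Lambda_i=(G_i+\gamma I)^{-1}(H_i+\gamma I),\qquad \Xi_i=\Lambda_i-I .
\end{equation}
Write $\Xi=\sum_i\Xi_i$.

\begin{lemma}\label{le1}
Under Assumption \ref{as2}, $\E\Xi_i=0$ and
\begin{gather}
\sum_iG_i\Lambda_i=H-\gamma\Xi,\label{l1}\\
\sum_i\E[\Lambda_i^TG_i\Lambda_i]+\gamma\E[\Xi^T\Xi]=H,\label{l2}\\
\frac{\gamma L}{\gamma+\kappa}I\preceq H\preceq LI,\qquad |\Xi_i|\le\frac{c}{1+\gamma}\ \text{a.s.}\label{l3}
\end{gather}
\end{lemma}

Appendix \ref{apA} contains the proof. The lemma suggests why $H$ appears. If agent $i$ applies $b_i^T\Lambda_i\lambda$ for a public vector $\lambda$, the total force is $H\lambda-\gamma\Xi\lambda$. Cancelling the random term takes energy of about $\gamma^2\E|\Xi\lambda|^2/L$. This correction depends on the other agents' secrets, so it has to be covered by noise with $1/\eps$ times its energy. By (\ref{l2}), the total energy is then $\lambda^TH\lambda$, which is the price of the force $H\lambda$ for a plant with Gram matrix $H$.

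\subsection{Lower Bounds for Arbitrary Strategies}

\begin{theorem}\label{th1}
Under Assumptions \ref{as1} and \ref{as2}, every $\eps$-private strategy with a public state satisfies
\[
J\ge\mathcal J\big((1+cL^{-1/2})H\big).
\]
\end{theorem}

Appendix \ref{apB} contains the proof. The main difficulty is that a strategy need not cancel the random term. It may let that term enter the plant and hide it under noise in the state. The proof shows that this saves nothing to leading order. The next result drops the public state.

\begin{theorem}\label{th2}
Under Assumptions \ref{as1} and \ref{as2}, consider any $\eps$-private strategy, with or without a public state.
\begin{enumerate}
\item If $\E[s_k|b]$ does not depend on $b$ for any $k$, then $J\ge\mathcal J(H)$.
\item If $A=A_0\otimes I_d$ and $D=D_0\otimes R$, where $D_0$ is a column vector and $R$ is invertible, then
\[
J\ge\frac{\mathcal J(H)}{cL\|R\|^2\|R^{-1}\|^2}.
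\]
\end{enumerate}
\end{theorem}

Appendix \ref{apC} contains the proof. Part 2) covers the transportation plant of \cite{duan} with any sensors and any number of fusion steps.

\begin{remark}\label{re2}
Theorem \ref{th2} also limits the protection of individual agents. It remains true if (\ref{priv}) is required only for functions $g(b_i,b_j)$ with $i\ne j$, at level $\eps/(N-1)$. This is shown at the end of Appendix \ref{apC}.
\end{remark}

\subsection{Privacy-Preserving Gain Design}
Fix a gain $K$ with $A+DK$ Schur stable. Let $\eta=c_0L^{-1/2}$ and define
\begin{gather*}
\Theta=\sqrt\gamma\,\Xi H^{-1/2},\qquad \Omega=\Cov(\vect\Theta),\\
\Sigma=(1+\eta)(\Omega+\eta I).
\end{gather*}
The matrices $\Omega$ and $\Sigma$ are public. The correction is split into two halves, indexed by $a\in\{1,2\}$, and agent $a$ takes no part in half $a$. This split is needed only for Theorem \ref{th4}. Put
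\begin{equation}\label{mu}
\Gamma_a=G_{-a}/L,\qquad \mu_a=\sqrt{\eps/2}\;\Gamma_a^{-1}\Theta .
\end{equation}
The design uses $d\times d$ masks $Z_i^a$, $i\ne a$, such that, conditionally on $b$, the two halves are independent and
\begin{equation}\label{mask}
\vect Z_i^a\sim\mathcal N(0,\Sigma),\qquad \sum_{i\ne a}G_iZ_i^a=0 .
\end{equation}
Noise confined to a null space is used in subspace perturbation \cite{lhc}. Here the null space is itself secret, so the law of each mask must not depend on it. Such couplings with prescribed marginals are studied under the name of joint mixability \cite{ww}.

\begin{algorithm}[t]
\caption{Private Gain Design}\label{alg}
{\bf Once, by a trusted authority:}
\begin{algorithmic}[1]
\State compute $\mu_1,\mu_2$ and draw masks satisfying (\ref{mask});
\State set $Y_i^a=\mu_a+Z_i^a$ for $i\ne a$, and $Y_a^a=0$;
\State give $Y_i^1,Y_i^2$ to agent $i$ only.
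\end{algorithmic}
{\bf At agent $i$:}
\begin{algorithmic}[1]
\State $X_i\leftarrow\Lambda_iH^{-1/2}+(Y_i^1+Y_i^2)/\sqrt{2L}$;
\State $K^i\leftarrow b_i^TX_iH^{-1/2}K$;
\State apply $u_k^i=K^is_k$ at every step $k$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th3}
Under Assumptions \ref{as1} and \ref{as2}, there are $c_0$ and $L_0$ such that masks satisfying (\ref{mask}) exist for all $L\ge L_0$ and $\eps\in(0,1]$. Algorithm \ref{alg} then has the following properties.
\begin{enumerate}
\item $A+\sum_iB^iK^i=A+DK$ almost surely.
\item It is $\eps$-private with a public state.
\item $\E|u_k|^2\le(1+cL^{-1/2})f_k^TH^{-1}f_k$ for every $k$.
\end{enumerate}
\end{theorem}

Appendix \ref{apD} contains the proof. Theorem \ref{th1}, together with Theorem \ref{th3} for $K=K_{H/(1+\delta)}$, gives the main conclusion.

\begin{corollary}\label{co1}
Under Assumptions \ref{as1} and \ref{as2}, let $L\ge L_0$ and $\delta=cL^{-1/2}$. For all $\eps\in(0,1]$,
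\[
\mathcal J\big((1+\delta)H\big)\le J_\eps^*\le\mathcal J\big(H/(1+\delta)\big).
\]
In particular, $J_\eps^*$ is within a factor $1+\delta$ of $\mathcal J(H)$.
\end{corollary}

For finitely many channel types, self-organization loses nothing in either cost or privacy.

\begin{theorem}\label{th4}
In the setting of Theorem \ref{th3}, let $\nu_1,\ldots,\nu_q$ have finite supports. Let the communication graph be 2-connected, with links that carry real numbers and are seen only by their endpoints. Then the agents can generate the gains of Algorithm \ref{alg} in finitely many rounds without an authority. All conclusions of Theorem \ref{th3} hold with the messages included in the views.
\end{theorem}

Appendix \ref{apE} contains the proof. The protocol sends tables of size exponential in $N$, so it establishes existence only.

\subsection{The Effect of Adding More Channels}
Without privacy the Gram matrix grows linearly in $L$. With privacy, additional channels also reduce the influence of each secret on the other inputs.

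\begin{corollary}\label{co2}
Let Assumption \ref{as2} hold.
\begin{enumerate}
\item Suppose that, for each $i$, no fixed nonzero vector lies in the range of $b_i$ almost surely. Then
\[
c^{-1}\min\{L,\eps L^2\}I\preceq H\preceq c\min\{L,\eps L^2\}I .
\]
\item If the range of each $b_i$ is deterministic, then $H\succeq(L/\kappa^2)I$ for every $\eps\in(0,1]$.
\end{enumerate}
\end{corollary}

Appendix \ref{apF} contains the proof. By (\ref{l3}) and Corollary \ref{co1}, privacy is asymptotically free whenever $L\eps\to\infty$. In case 1) with $L\eps\le1$, it multiplies the input weight by a factor of order $1/(L\eps)$, whatever the communication budget.

\section{Example}\label{s4}
In the transportation task of \cite{duan}, with sampling time $T$ and inertia $M$,
\[
A=\begin{bmatrix}1&T\\0&1\end{bmatrix}\otimes I_2,\quad
D=\begin{bmatrix}0\\1/M\end{bmatrix}\otimes I_2,\quad
b_i=\begin{bmatrix}\cos\theta_i\\ \sin\theta_i\end{bmatrix}.
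\]
Let each team have two robots with nominal angles $0$ and $\pi/2$. Each angle deviates from its nominal value by an independent secret amount $\phi$, whose law is symmetric and supported in a compact subset of $(-\pi/4,\pi/4)$. Put $v=\E\sin^2\phi$. The two matrices $\E G_i$ of a team are $\mathrm{diag}(1-v,v)$ and $\mathrm{diag}(v,1-v)$, so Assumption \ref{as2} and (\ref{norm}) hold.

Since $\gamma(G_i+\gamma I)^{-1}=I-G_i/(1+\gamma)$, an eigenvalue $p$ of $\E G_i$ gives the eigenvalue $\gamma p/(1+\gamma-p)$ of $H_i$. Adding the cases $p=v$ and $p=1-v$ yields $H=(L/\varrho)I_2$, where
\begin{equation}\label{rho}
\varrho=1+\frac{v(1-v)(1+2\gamma)}{\gamma\,[\gamma+1-2v(1-v)]}.
\end{equation}
Hence hiding the angles is equivalent to multiplying the input weight by $\varrho$, up to the factor $1+\delta$ of Corollary \ref{co1}. Table \ref{tab} evaluates (\ref{rho}) for $\phi=\pm\pi/6$. These are many-team values, since $c$ and $L_0$ have not been computed.

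\begin{table}[ht]
\centering
\caption{Input-weight factor for $\phi=\pm\pi/6$.}\label{tab}
\begin{tabular}{c|c|c|c|c}
\hline
$\gamma=L\eps$&0.01&0.1&1&10\\ \hline
$\varrho$&31.1&4.10&1.35&1.04\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}\label{s5}
For many independent teams with a public state and no collusion, the best LQR cost at leakage $\eps$ is asymptotically obtained by replacing each channel's Gram matrix with its resolvent average. No improvement of the communication layer can beat this law. The exact law remains open for colluding agents, for noisy plants and for agents that see only part of the state. An efficient way to draw the gains without an authority is also open.

\appendices

\section{The proof of Lemma \ref{le1}}\label{apA}
By (\ref{H}) and (\ref{Lam}), $\E\Lambda_i=I$ and $G_i\Lambda_i=H_i-\gamma\Xi_i$. Summing gives (\ref{l1}). Multiplying by $\Lambda_i^T=I+\Xi_i^T$ and taking expectations gives
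\[
\E[\Lambda_i^TG_i\Lambda_i]=H_i-\gamma\E[\Xi_i^T\Xi_i].
\]
The $\Xi_i$ are independent and centered, so (\ref{l2}) follows.

Let $T_i=\gamma(G_i+\gamma I)^{-1}$ and $\bar T_i=\E T_i$. Then $H_i=\gamma(\bar T_i^{-1}-I)$ and $\Lambda_i=T_i\bar T_i^{-1}$. Operator convexity of the inverse gives $H_i\preceq\E G_i$. Also
\[
H_i\succeq\gamma(I-\bar T_i)=\gamma\E[G_i(G_i+\gamma I)^{-1}]\succeq\frac{\gamma}{\gamma+\kappa}\E G_i .
\]
With (\ref{norm}), these prove the bounds on $H$.

If $\gamma\ge1$, then $\Xi_i=(G_i+\gamma I)^{-1}(H_i-G_i)$ has operator norm at most $\kappa/\gamma$. Suppose $\gamma<1$. Let $\Pi_i$ be the orthogonal projector onto $\ker G_i$, and let $\bar\Pi_i=\E\Pi_i$. Then
\[
\|T_i-\Pi_i\|\le\kappa\gamma,\qquad\|\bar T_i^{-1}\|\le(1+\kappa)/\gamma .
\]
If $\bar\Pi_ix=0$, then $\E|\Pi_ix|^2=0$. Thus $\Pi_i=\Pi_i\bar\Pi_i^\dagger\bar\Pi_i$ almost surely, and
\[
\Lambda_i=(T_i-\Pi_i)\bar T_i^{-1}+\Pi_i\bar\Pi_i^\dagger\big[I-(\bar T_i-\bar\Pi_i)\bar T_i^{-1}\big].
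\]
Both terms are bounded independently of $\gamma$, which completes (\ref{l3}). \hfill$\blacksquare$

\section{The proof of Theorem \ref{th1}}\label{apB}
Two standard bounds are used here and in Appendix \ref{apD}. Let $x_1,\ldots,x_N$ be independent centered vectors of dimension at most $d^2$, with $|x_i|\le t$ and $V=\sum_i\E|x_i|^2$. For $p\ge1$,
\begin{equation}\label{mom}
\Big\|\sum_ix_i\Big\|_p\le ct\sqrt{pN},\quad
\E\Big|\sum_ix_i\Big|^4\le3V^2+t^2V .
\end{equation}
The first is Hoeffding's inequality in moment form. The second follows by expanding the fourth power.

Assume $J<\infty$. Fix a time $k$ and write $u_j=u_k^j$, $u=u_k$ and $f=f_k$. Let $\bar u_j=\E[u_j|b_j]$ and $\tilde u_j=u_j-\bar u_j$. The stacked vectors satisfy $\|u\|_2^2=\|\bar u\|_2^2+\|\tilde u\|_2^2$.

\emph{Step 1: consequences of privacy.} Let $g$ be a square-integrable vector function of $b$ with $\E[g|b_j]=0$. Applying (\ref{priv}) to each component gives $\|\E[g|\mathcal I_j]\|_2\le\sqrt\eps\|g\|_2$. Hence, for every square-integrable $\mathcal I_j$-measurable $w$,
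\begin{equation}\label{b1}
|\E[w^Tg]|\le\sqrt\eps\,\|w\|_2\|g\|_2 .
\end{equation}
Since the state is public, $f=D^\dagger(s_{k+1}-As_k)$ belongs to every view. We claim that, for square-integrable functions $w$ of $f$ and $g$ of $b$,
\begin{equation}\label{b2}
|\E[w^Tg]-(\E w)^T\E g|\le\sqrt{2\eps}\,\|w\|_2\|g\|_2 .
\end{equation}
Write $g-\E g=g_1+g_2$, where $g_1=g-\E[g|b_1]$. Then $\E[g_1|b_1]=0$, and $\E[g_2|b_2]=0$ by independence. Apply (\ref{b1}) for agents 1 and 2. The two parts are orthogonal, so $\|g_1\|_2+\|g_2\|_2\le\sqrt2\|g\|_2$, which proves the claim.

\emph{Step 2: test functions.} Fix $\lambda\in\R^d$. Put $\xi_i=\Xi_i\lambda$, $\xi=\Xi\lambda$ and
\[
\alpha^2=\sum_i\E|b_i^T\Lambda_i\lambda|^2,\quad\beta^2=\gamma\E|\xi|^2,\quad h^2=\lambda^TH\lambda .
\]
By (\ref{l2}), $\alpha^2+\beta^2=h^2$. The vector $\xi_{-j}$ is centered and independent of $b_j$, and $\Cov\xi_{-j}\preceq\Cov\xi$. Therefore
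\[
\sum_j\E|b_j^T\xi_{-j}|^2\le\sum_j\tr(\E G_j\Cov\xi)=L\,\E|\xi|^2 .
\]
By (\ref{b1}) and the Cauchy--Schwarz inequality, any $\mathcal I_j$-measurable vectors $w_j$, stacked into $w$, satisfy
\begin{equation}\label{b3}
\sum_j\E[w_j^Tb_j^T\xi_{-j}]\le\beta\|w\|_2 .
\end{equation}
Since $\lambda+\xi=\Lambda_j\lambda+\xi_{-j}$ for each $j$,
\begin{equation}\label{b4}
\E[(\lambda+\xi)^Tf]=\sum_j\E[\bar u_j^Tb_j^T\Lambda_j\lambda]+\sum_j\E[\tilde u_j^Tb_j^T\xi_{-j}].
\end{equation}
It follows that
\begin{equation}\label{b5}
\E[(\lambda+\xi)^Tf]\le\alpha\|\bar u\|_2+\beta\|\tilde u\|_2\le h\|u\|_2 .
\end{equation}
This step has not used the public state.

\emph{Step 3: removing $\E[\xi^Tf]$.} Let
\[
\hat G=\E[G|f],\quad z=\hat G^{-1}(f-\E f),\quad w_j=\tilde u_j-b_j^Tz .
\]
Each $w_j$ is $\mathcal I_j$-measurable. From $\hat G\succeq(L/\kappa)I$ and $|f|^2\le\kappa L|u|^2$ we get
\begin{equation}\label{bz}
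\|z\|_2\le cL^{-1/2}\|u\|_2 .
\end{equation}
Put $e=\sum_j(b_j\bar u_j-\E[b_j\bar u_j])$. Its summands are independent, so $\|e\|_2^2\le\kappa\|\bar u\|_2^2$. Moreover, $\sum_jb_j\tilde u_j=\hat Gz-e$ and $\E[z^TGz]=\E[z^T\hat Gz]$. Thus
\begin{align}
\|w\|_2^2&=\|\tilde u\|_2^2+\E[2z^Te-z^T\hat Gz]\notag\\
&\le\|\tilde u\|_2^2+\E[e^T\hat G^{-1}e]\le\|\tilde u\|_2^2+\frac{\kappa^2}{L}\|\bar u\|_2^2 .\label{bw}
\end{align}
Define $\Delta=G/L-I$, $\hat\Delta=\E[\Delta|f]$ and
\[
r=\sum_jG_j\xi_{-j}-L\xi=L\Delta\xi-\sum_jG_j\xi_j .
\]
The first expression shows that $\E r=0$. Substitute $\tilde u_j=w_j+b_j^Tz$ in (\ref{b4}), and subtract $\E[\xi^Tf]=L\,\E[z^T(I+\hat\Delta)\xi]$. With (\ref{b3}), this gives
\begin{equation}\label{b6}
\lambda^T\E f\le\alpha\|\bar u\|_2+\beta\|w\|_2+\E[z^Tr]-L\,\E[z^T\hat\Delta\xi].
\end{equation}
By (\ref{bw}), the first two terms sum to at most $(1+\kappa^2/L)^{1/2}h\|u\|_2$.

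\emph{Step 4: the last two terms.} Let $\tau=|\lambda|/(1+\gamma)$. By (\ref{l3}), $|\xi_i|\le c\tau$ and $\sqrt\gamma\,\tau\le cL^{-1/2}h$. By (\ref{mom}),
\[
\|\xi\|_4\le c\sqrt L\,\tau,\qquad\|\Delta\|_4\le cL^{-1/2},
\]
and hence $\|r\|_2\le cL\tau$. Now (\ref{b2}) and (\ref{bz}) give
\begin{equation}\label{b7}
|\E[z^Tr]|\le c\sqrt\gamma\,\tau\|u\|_2 .
\end{equation}
Put $\psi=|\hat\Delta|^2$, a function of $f$. Applying (\ref{b2}) to $\vect\hat\Delta$ and $\vect\Delta$ gives $\E\psi\le2\eps\E|\Delta|^2\le c\eps/L$. By Jensen's inequality, $\psi\le\E[|\Delta|^2\,|\,f]$. Applying (\ref{b2}) to $\psi$ and $|\Delta|^2$ then gives
\[
\|\psi\|_2^2\le\E[\psi|\Delta|^2]\le\frac{c\eps}{L^2}+\frac{c\sqrt\eps}{L}\|\psi\|_2 .
\]
Hence $\|\psi\|_2\le c\sqrt\eps/L$. One more use of (\ref{b2}) yields
\[
\E[\psi|\xi|^2]\le\E\psi\,\E|\xi|^2+\sqrt{2\eps}\,\|\psi\|_2\|\xi\|_4^2\le c\eps\tau^2 .
\]
By the Cauchy--Schwarz inequality and (\ref{bz}),
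\begin{equation}\label{b8}
L\,|\E[z^T\hat\Delta\xi]|\le cL\|z\|_2\sqrt\eps\,\tau\le c\sqrt\gamma\,\tau\|u\|_2 .
\end{equation}

\emph{Step 5: conclusion.} By (\ref{b6})--(\ref{b8}), $\lambda^T\E f\le(1+cL^{-1/2})h\|u\|_2$. The choice $\lambda=H^{-1}\E f$ gives
\[
(\E f_k)^TH^{-1}\E f_k\le(1+cL^{-1/2})\E|u_k|^2
\]
for every $k$. Finally, $\E s_{k+1}=A\,\E s_k+D\,\E f_k$ and $|\E s_k|^2\le\E|s_k|^2$. The mean trajectory is therefore feasible for the problem defining $\mathcal J((1+cL^{-1/2})H)$, with cost at most $J$. \hfill$\blacksquare$

\section{The proof of Theorem \ref{th2}}\label{apC}
Assume $J<\infty$ and put $\hat f_k=\E[(I+\Xi)^Tf_k]$. Inequality (\ref{b5}) with $\lambda=H^{-1}\hat f_k$ gives
\begin{equation}\label{c1}
\hat f_k^TH^{-1}\hat f_k\le\E|u_k|^2 .
\end{equation}
In case 1), $\E[f_k|b]$ is constant, so $\hat f_k=\E f_k$. The mean trajectory then shows that $\mathcal J(H)\le J$.

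In case 2), let $\Phi=I\otimes R(I+\Xi)^TR^{-1}$. Then $\E\Phi=I$, $\Phi A=A\Phi$ and $\Phi D=D(I+\Xi)^T$. So $\hat s_k=\E[\Phi s_k]$ starts at $s_0$ and obeys $\hat s_{k+1}=A\hat s_k+D\hat f_k$. By (\ref{l3}), $\E|\Xi|^2\le cL$, and hence
\[
|\hat s_k|^2\le\E\|\Phi\|^2\,\E|s_k|^2\le cL\|R\|^2\|R^{-1}\|^2\,\E|s_k|^2 .
\]
Taking $c\ge1$, adding (\ref{c1}) and summing over $k$ proves the claim.

For Remark \ref{re2}, note that privacy entered only through (\ref{b3}). For fixed $j$, the vectors $b_j^T\xi_i$ with $i\ne j$ are orthogonal in mean square. The pairwise condition therefore gives
\begin{align*}
\E[w_j^Tb_j^T\xi_{-j}]&\le\sqrt{\frac{\eps}{N-1}}\,\|w_j\|_2\sum_{i\ne j}\|b_j^T\xi_i\|_2\\
&\le\sqrt\eps\,\|w_j\|_2\|b_j^T\xi_{-j}\|_2 ,
\end{align*}
and (\ref{b3}) follows as before. \hfill$\blacksquare$

\section{The proof of Theorem \ref{th3}}\label{apD}
Let $c_0\ge1$, and let $L$ be large enough that $\eta\le1$. Until Step 4, the constants $c$ do not depend on $c_0$. Write $\Theta=\sum_i\Theta_i$ with $\Theta_i=\sqrt\gamma\,\Xi_iH^{-1/2}$. Lemma \ref{le1} gives
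\begin{equation}\label{d1}
\E[\Theta^T\Theta]\preceq I,\qquad|\Theta_i|\le\frac{c}{\sqrt{L(1+\gamma)}} .
\end{equation}
Thus $\tr\Omega\le d$ and $\eta I\preceq\Sigma\preceq cI$. Also $\Gamma_a\succeq I/(2\kappa)$, because $G_{-a}$ contains $L-1$ complete teams.

\emph{Step 1: the masks.} Fix $b$ and $a$. In this step all indices differ from $a$. The matrices $Q_i=I_d\otimes G_{-a}^{-1}G_i$ satisfy $\sum_iQ_i=I$ and $\|Q_i\|\le c/L$. Take independent $U_i\sim\mathcal N(0,\Sigma_i)$ and set
\[
\vect Z_i^a=U_i-\sum_lQ_lU_l .
\]
Then $\sum_iQ_i\vect Z_i^a=0$, which is the constraint in (\ref{mask}). The marginal laws are correct if, for all $i$,
\[
\Sigma_i-Q_i\Sigma_i-\Sigma_iQ_i^T+\sum_lQ_l\Sigma_lQ_l^T=\Sigma .
\]
Give tuples of symmetric matrices the norm $\max_i\|\Sigma_i\|$. The left side defines a linear map within $c/L$ of the identity. For large $L$, the Neumann series gives a solution, continuous in $b$, with $\|\Sigma_i-\Sigma\|\le c/L<\eta$. Hence each $\Sigma_i$ is positive definite and the masks exist.

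\emph{Step 2: the closed loop.} By (\ref{mu}) and (\ref{mask}), $\sum_iG_iY_i^a=L\sqrt{\eps/2}\,\Theta$. With (\ref{l1}),
\[
\sum_iG_iX_i=(H-\gamma\Xi)H^{-1/2}+\sqrt\gamma\,\Theta=H^{1/2}.
\]
So $\sum_iB^iK^i=DK$, which is 1). In particular, $s_k$ and $f_k=Ks_k$ are deterministic. The view of agent $j$ is therefore generated by $b_j$, $Y_j^1$ and $Y_j^2$.

\emph{Step 3: privacy.} Fix $j$. In this step, expectations, covariances and moment norms are conditional on $b_j$, and all bounds hold uniformly for almost every value of $b_j$. The matrices $\Omega$ and $\Sigma$ keep their earlier values. Let $m$ stack the vectors
\[
\Sigma^{-1/2}\vect(\mu_a-\E\mu_a),\qquad a\in\{1,2\}\setminus\{j\}.
\]
By (\ref{mask}), the view is equivalent to $y=m+\zeta$, where $\zeta$ is standard Gaussian and independent of $b$. The vector $m$ is a bounded centered function of $b$.

We first bound the moments of $m$. By (\ref{mom}) and (\ref{d1}),
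\[
\|\Theta\|_p\le c\sqrt{p/(1+\gamma)},\qquad\|\Gamma_a-I\|_8\le cL^{-1/2}.
\]
The first bound gives $\|m\|_p\le\sigma\sqrt p$ for all $p\ge1$, where
\begin{equation}\label{d2}
\sigma^2=\frac{c\eps}{\eta(1+\gamma)}\le\frac c\eta\min\{\eps,1/L\}.
\end{equation}
Next write $\Gamma_a^{-1}\Theta=\Theta_{-j}+E_a$, where
\[
E_a=\Theta_j-\Gamma_a^{-1}(\Gamma_a-I)\Theta,\qquad\|E_a\|_4\le cL^{-1/2}.
\]
Since $\Cov(\vect\Theta_{-j})\preceq\Omega\preceq dI$, we obtain
\[
\Cov\big(\vect(\Gamma_a^{-1}\Theta)\big)\preceq\Omega+cL^{-1/2}I\preceq\frac{\Sigma}{1+\eta}
\]
when $c_0$ is large. Each of the at most two blocks of $m$ thus has covariance of norm at most $\eps/(2+2\eta)$. Therefore
\begin{equation}\label{d3}
\|\Cov m\|\le\eps/(1+\eta).
\end{equation}
Apply the second bound in (\ref{mom}) to the vectors $\Sigma^{-1/2}\vect\Theta_i$, $i\ne j$. For these, $V\le d^2$ and $t\le c/\sqrt{\eta L}\le c$. Also $\|\Sigma^{-1/2}\vect E_a\|_4\le c$. Hence $\|m\|_4\le c\sqrt\eps$. Together with $\|m\|_4\le2\sigma$, this gives
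\begin{equation}\label{d4}
\E|m|^4\le c\eps\sigma^2 .
\end{equation}

Now let $g$ be a function of $b$ with $\E g=0$ and $\E g^2=1$. We use the usual second-moment calculation for Gaussian mixtures \cite{ingster}. Let $\varphi$ be the standard Gaussian measure and $\ell(x)=\exp(m^Tx-|m|^2/2)$. By Jensen's inequality, $\E\ell(x)\ge\exp(-\E|m|^2/2)\ge\exp(-\sigma^2)$ for every $x$. With $(g',m')$ an independent copy of $(g,m)$, Bayes' rule gives
\begin{align*}
\E\big(\E[g|y]\big)^2&=\int\frac{(\E[g\ell(x)])^2}{\E\ell(x)}\,d\varphi(x)\\
&\le\exp(\sigma^2)\,\E[gg'\exp(m^Tm')]\\
&=\exp(\sigma^2)\sum_{p\ge1}\frac{|\E[g\,m^{\otimes p}]|^2}{p!}.
\end{align*}
The term $p=1$ is at most $\|\Cov m\|$. Each later term is at most
\[
\E|m|^{2p}/p!\le(2p\sigma^2)^p/p!\le(6\sigma^2)^p .
\]
By (\ref{d2}) and $\eta\ge L^{-1/2}$, we have $\sigma^2\le cL^{-1/2}$ and $\sigma^6\le c\eps L^{-1/2}$. For large $L$, the terms with $p\ge3$ thus sum to at most $c\eps L^{-1/2}$. By (\ref{d4}), the term $p=2$ obeys the same bound. With (\ref{d3}),
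\[
\E\big(\E[g|y]\big)^2\le\eps\Big(\frac1{1+\eta}+cL^{-1/2}\Big)\le\eps\Big(1-\frac\eta2+cL^{-1/2}\Big).
\]
Fix $c_0$ large enough that the right side is at most $\eps$, and then fix $L_0$. Rescaling $g$ and averaging over $b_j$ gives (\ref{priv}). This proves 2).

\emph{Step 4: the cost.} Put $x=H^{-1/2}f_k$, so that $u_k^i=b_i^TX_ix$. Split $X_i$ into the terms containing $\Lambda_i$, the masks and the $\mu_a$. By (\ref{l2}), the first part has energy
\[
\sum_i\E|b_i^T\Lambda_iH^{-1/2}x|^2=|x|^2-\E|\Theta x|^2 .
\]
The mask part is centered given $b$, so it is orthogonal to the first. Let $\vect Z\sim\mathcal N(0,\Sigma)$ be independent of $b$. By (\ref{mask}) and (\ref{norm}), the mask part has energy at most
\[
\frac1L\sum_i\E|b_i^TZx|^2=\E|Zx|^2=(1+\eta)\big(\E|\Theta x|^2+\eta d|x|^2\big).
\]
By (\ref{d1}), these two energies sum to at most $(1+c\eta)|x|^2$. The last part has energy at most
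\[
c\max_a\E|\mu_a|^2\,|x|^2\le\frac{c\eps}{1+\gamma}|x|^2\le\frac cL|x|^2 .
\]
The triangle inequality in mean square now gives 3). \hfill$\blacksquare$

\section{The proof of Theorem \ref{th4}}\label{apE}
The protocol adapts the shifted truth tables of \cite{ishai}. Take $L_0\ge3$, and suppose first that every pair of agents has a private link. Identify the support of each $b_i$ with a finite cyclic group, and let $\mathcal S$ be the product group. Encode real numbers in $[0,1)$ by a fixed continuous injection. Encoded matrices are added entrywise modulo 1.

For $a\in\{1,2\}$, agent $a$ draws a table $(Y^a(\beta))_{\beta\in\mathcal S}$. The entry $Y^a(\beta)$ has the law that Algorithm \ref{alg} gives to $(Y_i^a)_i$ when $b=\beta$. The two tables are independent of each other and of $b$. For each $j\ne a$, fix a helper $l\notin\{a,j\}$ and run the following transfer with fresh randomness.
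\begin{enumerate}
\item Agent $a$ draws a uniform $t\in\mathcal S$ and independent uniform pads $p(\beta)$, $\beta\in\mathcal S$. It sends $t_i$ to each agent $i$ and the pads to $j$. It sends the table $\beta\mapsto Y_j^a(\beta-t)+p(\beta)$ to $l$.
\item Each agent $i$ sends $x_i=b_i+t_i$ to $j$ and $l$.
\item Agent $l$ sends entry $x$ of its table to $j$. Agent $j$ subtracts $p(x)$ and decodes $Y_j^a(b)$.
\end{enumerate}
The outputs and $b$ have the same joint law as in Algorithm \ref{alg}. This gives 1) and 3) of Theorem \ref{th3}.

Condition on $b$ and the two tables, and consider one transfer. Agent $a$ receives nothing. The helper sees a uniform $x$, an independent uniform table, and $t_l=x_l-b_l$. Agent $j$ sees a uniform $x$, independent uniform pads, $t_j=x_j-b_j$, and an entry determined by these and $Y_j^a(b)$. Any other agent $i$ sees a uniform $t_i$.

Agent $a$ also knows its own table, shifts and pads. These are independent of $b$ and of its only nonzero output $Y_a^{3-a}(b)$. Each agent $i$ therefore sees $(b_i,Y_i^1,Y_i^2)$ and further randomness that is independent of $(b,Y_i^1,Y_i^2)$. Such randomness leaves the conditional expectations in (\ref{priv}) unchanged, so 2) holds as well.

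On a 2-connected graph, split each message into two uniform additive shares and route them along internally disjoint paths, as in \cite{dolev}. Any third agent sees at most one share of each message, which is again independent randomness. \hfill$\blacksquare$

\section{The proof of Corollary \ref{co2}}\label{apF}
In case 1), the lower bound and $H\preceq LI$ follow from (\ref{l3}). In the notation of Appendix \ref{apA}, the hypothesis means that $\bar\Pi_i\succ0$. Since $\bar T_i\succeq\bar\Pi_i$, we get $H_i\preceq\gamma\bar\Pi_i^{-1}$. Hence $H\preceq c\gamma LI=c\eps L^2I$.

In case 2), let $P_i$ be the orthogonal projector onto the fixed range of $b_i$. Then $P_i/\kappa\preceq G_i\preceq\kappa P_i$. Inversion reverses the semidefinite order, so (\ref{H}) gives $H_i\succeq P_i/\kappa\succeq\E G_i/\kappa^2$. Sum over $i$ and use (\ref{norm}). \hfill$\blacksquare$

\end{document}
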